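# NEAREST NEIGHBOR RULES THAT ARE CONSISTENT ON THE LINE BUT NOT IN THE PLANE

Claude

*Autonomous unpublished manuscript*

Consider rules that give a nonrandom probability weight $c_{nk}$ to the $k$th nearest of $n$ observations in the Euclidean metric, with no monotonicity in $k$ required. A set $S$ of ranks is called adequate in dimension $d$ if some weights vanishing off $S$ yield a classification rule that is consistent for every distribution on $\mathbb R^d\times\{0,1\}$. Let $\theta_i$ be the proportion of the intervals $[m^2,(m+1)^2)$, $2^i\le m<2^{i+1}$, that meet $S$. The lower bounds $\theta_i\ge\varepsilon_i$ which guarantee adequacy are determined exactly. For $d\ge2$ the condition is $\limsup\varepsilon_i>0$. For $d=1$ it is $\sum_l\max_{2^l\le i<2^{l+1}}\varepsilon_i=\infty$. It follows that universal consistency of nearest neighbor weights depends on the dimension. For one explicit set of ranks, a weighted average is consistent in $L^2$ for every distribution on the line with $EY^2<\infty$, while in the plane no decision rule of any form that reads only the responses at those ranks is universally consistent.

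*AMS subject classifications.* Primary 62G05; Secondary 62H30.

*Key words and phrases.* Nearest neighbor rules, universal consistency, consistency in Bayes risk, sparse sets of ranks, shuffles of words.

**1. Introduction.** Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d., with $X$ in $\mathbb R^d$ and $Y$ real. Let $c_n=(c_{n1},\dots,c_{nn})$ be a nonrandom probability vector. Rank $X_1,\dots,X_n$ by Euclidean distance from $X$, and let $W_{nj}(X)=c_{nk}$ when $X_j$ has rank $k$. Tied observations share their weights equally. The regression function is estimated by
$$\hat E_n(Y\mid X)=\sum_jW_{nj}(X)Y_j .$$
When $Y$ is $\{0,1\}$-valued, the associated *voting rule* decides 1 if $\hat E_n(Y\mid X)>\frac12$ and 0 otherwise. It is *consistent in Bayes risk* if its error probability tends to the least possible one. Convergence of $\hat E_n(Y\mid X)$ to $E(Y\mid X)$ in $L^1$ implies this.

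Stone (1977, Theorem 2) proved that $\hat E_n(Y\mid X)\to E(Y\mid X)$ in $L^r$ whenever $r\ge1$ and $E|Y|^r<\infty$, provided that $c_{nk}$ is nonincreasing in $k$, $c_{n1}\to0$, and $\sum_{k>\alpha n}c_{nk}\to0$ for every $\alpha>0$. These hypotheses make no mention of $d$. The dimension enters his argument only through a constant. Monotonicity, on the other hand, obliges the rule to consult an unbroken initial run of neighbors.

This paper asks which neighbors actually have to be consulted, and whether the answer is still free of the dimension. A set $S$ of positive integers *carries* $\{c_n\}$ if $c_{nk}=0$ for $k\notin S$ and all large $n$. It is *adequate in dimension $d$* if it carries weights whose voting rule is consistent in Bayes risk for every distribution of $(X,Y)$ on $\mathbb R^d\times\{0,1\}$. Adequacy in one dimension implies adequacy in all lower ones.

The answer turns out to depend on $d$. The ranks $1,4,9,16,\dots$ are adequate in every dimension, and the cubes in none. The ranks $\lfloor m^2\log\log m\rfloor$, $m\ge16$, are adequate on the line but not in the plane.

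The mechanism is as follows. The probability of the ball reaching to the $k$th neighbor is $k/n$, up to a random error of order $k^{1/2}/n$. If the ranks in $S$ are much more than $k^{1/2}$ apart, a set of small probability can lie in wait for those of any one order of magnitude. A rule may defend itself by spreading its weight over many orders of magnitude. On the line this helps, because a single small set cannot serve both at ranks near $k$ and at ranks near $k^4$. In the plane a single small set can serve at a fixed proportion of all orders of magnitude.

Section 2 treats $d\ge2$, Section 3 treats the line, and Section 4 treats rules that are not weighted votes. Earlier work is discussed in Section 5. The five theorems are proved in Sections 6–10.

**2. Adequate sets in two or more dimensions.** Let $S$ be an infinite set of positive integers. Call $m$ *occupied* if $S$ meets the block $[m^2,(m+1)^2)$, and set
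$$\theta_i=2^{-i}\,\#\{m:2^i\le m<2^{i+1},\ m\text{ occupied}\},\qquad i\ge0 .$$

THEOREM 1. *If $\limsup\theta_i>0$, then $S$ carries weights such that, in every dimension, $\hat E_n(Y\mid X)\to E(Y\mid X)$ in $L^r$ whenever $r\ge1$ and $E|Y|^r<\infty$.*

THEOREM 2. *If the differences between consecutive occupied integers tend to infinity, then $S$ is not adequate in any dimension $d\ge2$.*

COROLLARY 1. *Let $d\ge2$, and let $S=\{k_1<k_2<\cdots\}$ have nondecreasing gaps $k_{m+1}-k_m$. Then $S$ is adequate in dimension $d$ if and only if $\liminf k_m/m^2<\infty$.*

Indeed, if $\limsup\theta_i>0$, then Theorem 1 applies and the lower limit is finite. If $\theta_i\to0$, then $[4^i,4^{i+1})$ contains a run of $r_i\to\infty$ blocks that miss $S$, and every later gap is at least $2^ir_i$. Hence $k_{m+1}^{1/2}-k_m^{1/2}\to\infty$, so Theorem 2 applies and the lower limit is infinite.

**3. The real line.** In dimension one, sparser sets suffice.

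THEOREM 3. *Suppose that*
$$\sum_{l\ge0}\ \max_{2^l\le i<2^{l+1}}\theta_i=\infty. \tag{1}$$
*Then $S$ carries weights such that $\hat E_n(Y\mid X)\to E(Y\mid X)$ in $L^2$ whenever $d=1$ and $EY^2<\infty$.*

Say that $S$ is *dyadic with moduli* $q_l$ if the following holds for all large $l$. The number $q_l$ is a power of two with $4\le q_l\le2^l$, and for $2^l\le i<2^{l+1}$ the elements of $S$ in $[4^i,4^{i+1})$ are exactly the multiples of $q_l2^i$. Then $\theta_i=3/q_l$ for these $i$.

THEOREM 4. *A dyadic set is adequate in dimension one if and only if $\sum1/q_l=\infty$. No set with $\sum\theta_i<\infty$ is adequate in dimension one.*

COROLLARY 2. *Let $0\le\varepsilon_i\le1$. In order that every infinite $S$ with $\theta_i\ge\varepsilon_i$ for all $i$ be adequate in dimension $d$, it is necessary and sufficient that*
$$\limsup_i\varepsilon_i>0\quad\text{if }d\ge2,\qquad\qquad\sum_l\max_{2^l\le i<2^{l+1}}\varepsilon_i=\infty\quad\text{if }d=1 .$$

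Sufficiency is given by Theorems 1 and 3. If $\varepsilon_i\to0$, let $b_i$ be the largest power of two not exceeding $\min(2^i,1/\varepsilon_i)$. Apply Theorem 2 to the squares of the multiples of $b_i$ in $[2^i,2^{i+1})$, $i\ge0$. If the series converges, let $q_l$ be the largest power of two not exceeding $2^l$ or any $1/\varepsilon_i$ with $2^l\le i<2^{l+1}$. Apply Theorem 4 to a dyadic set with these moduli that contains a long enough initial run of integers.

EXAMPLE 1. The ranks $\lfloor m^a\rfloor$ are adequate in every dimension if $1\le a\le2$, and in no dimension if $a>2$.

EXAMPLE 2. Let $0<a\le2$ and take the ranks $\lfloor m^2(\log\log m)^a\rfloor$, $m\ge16$. Here $\theta_i\sim(\log i)^{-a/2}$, so (1) holds. The hypothesis of Theorem 2 holds as well.

Example 2 yields the following.

COROLLARY 3. *There are probability weights $\{c_n\}$ that are consistent in $L^2$ for every distribution with $d=1$ and $EY^2<\infty$, but whose voting rule is not consistent in Bayes risk for some distribution with $d=2$.*

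These results do not classify every individual set $S$. Whether some set is adequate in dimension two but not in a higher dimension is left open.

**4. Arbitrary decision rules.** The failure in the plane need not be due to the linear form of the estimator. Call a decision rule *based on $S$* if it is a measurable function of $X,X_1,\dots,X_n$ and of the responses of the neighbors whose ranks lie in $S$. Here ties may be broken in any way that does not involve the responses.

THEOREM 5. *Let $S$ be dyadic, with $q_l$ the largest power of two not exceeding $l$. There is a distribution of $X$ on $\mathbb R^2$ with the following property. Every sequence of decision rules based on $S$ fails to be consistent in Bayes risk for some $P(Y=1\mid X)$ taking only the values $\frac14$ and $\frac34$.*

This set satisfies (1). On the line it therefore carries a weighted average that is universally consistent in $L^2$.

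**5. Related work.** The closest results are Theorem 2 of Stone (1977) and its converse for nonincreasing weights, for which see Biau and Devroye (2015). Devroye (1982) studied pointwise convergence for weights on the $k$ nearest neighbors that are at most a constant times $1/k$. Samworth (2012) found asymptotically optimal weights under smoothness assumptions, and these do vary with $d$. In all this work the conditions for consistency itself are the same in every dimension.

Geometry is known to affect consistency in more general metric spaces. See Cérou and Guyader (2006), Collins, Kumari and Pestov (2020), Pestov (2025), and Györfi, Pestov, Walk and Weiss (2026). The counterexamples there concern the ordinary $k$-NN rule, which is universally consistent in every Euclidean space. I know of no earlier rank weights whose universal consistency separates two Euclidean dimensions.

Three devices below are borrowed. Building a measure from nested finite configurations goes back at least to Preiss (1979). Defeating an average by a set of small measure is analogous to "sweeping out" in ergodic theory (Akcoglu et al. (1996)). Bounding $TT^*$ in terms of $T$, as in Section 8, is the method of Kolmogorov, Seliverstov and Plessner (Zygmund (1959), Chapter XIII).

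**6. Proof of Theorem 1.** Let $\mu$ be the distribution of $X$. The letter $C$ denotes absolute constants that may change from line to line. Let $\tau_1,\tau_2,\dots$ be independent, uniform on $(0,1)$, and independent of the data. With $r_j=\|X_j-X\|$, put
$$U_j=\mu\{z:\|z-X\|<r_j\}+\tau_j\,\mu\{z:\|z-X\|=r_j\}. \tag{2}$$
Given $X$, the $U_j$ are independent and uniform. Sort the sample by $U_j$ to obtain $(U_{(k)},X_{(k)},Y_{(k)})$. With probability one this sorts it by distance and puts ties in random order. Hence $\hat E_n(Y\mid X)$ is the conditional expectation of $\sum_kc_{nk}Y_{(k)}$ given $X$ and the sample.

Given $X$ and all the $U_{(k)}$, the pairs $(X_{(k)},Y_{(k)})$ are independent. The $k$th has the conditional distribution of $(X_1,Y_1)$ given $X$ and $U_1=U_{(k)}$.

PROPOSITION 1. *There is an absolute constant $\kappa>0$ with the following property. Put $\beta_k(x)=k^{-1/2}\exp(-\kappa|x-k|/k^{1/2})$. Let $K\ge2$, $K^2\le n$ and $n'=n-K$. For $k\le K$, the density of $n'U_{(k)}$ is at most $C\beta_k$. For $4k\le k'\le K$, the density of $(n'U_{(k)},n'U_{(k')})$ is at most $C\beta_k(x)\beta_{k'}(y)$.*

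PROOF. On $0<x_1<\dots<x_K<n'$, the density of $(n'U_{(1)},\dots,n'U_{(K)})$ is at most
$$(n/n')^K(1-x_K/n')^{n'}\le e^2e^{-x_K}.$$
This is $e^2$ times the density of the first $K$ points of a unit Poisson process. The gamma density $\gamma_k$ is log-concave with mean and variance $k$, so it obeys the standard bound $\gamma_k(x)\le Ck^{-1/2}\exp(-2\kappa|x-k|/k^{1/2})$. This gives the first assertion. For the second, apply the bound to $\gamma_k(x)\gamma_{k'-k}(y-x)$ and use
$$\frac{|y-x-(k'-k)|}{(k'-k)^{1/2}}\ \ge\ \frac{|y-k'|}{k'^{1/2}}-\frac{|x-k|}{2k^{1/2}} .\qquad\square$$

Let $S_i$ consist of one element of $S$ from each occupied block in $[4^i,4^{i+1})$, so that $\#S_i=2^i\theta_i$. Put $g_i=2^{-i}\sum_{k\in S_i}\beta_k$. Then
$$\int g_i\le C\theta_i,\qquad\int|g_i'|\le2^{1-i},\qquad g_i(x)\le\Phi_i(x):=C4^{-i}\exp(-\kappa|x|/4^{i+1}). \tag{3}$$
The last inequality holds because an interval of length $2^i$ contains at most two elements of $S_i$.

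PROOF OF THEOREM 1. By Corollary 1 of Stone (1977), it is enough to verify three conditions:

(a) $E\sum_jW_{nj}(X)f(X_j)$ is at most a constant times $Ef(X)$, uniformly in $n$ and in Borel $f\ge0$;

(b) the total weight of the $X_j$ beyond any fixed distance from $X$ tends to zero in probability;

(c) $\max_jW_{nj}(X)\to0$ in probability.

Choose $\theta>0$ and $i=i(n)\to\infty$ such that, for large $n$, $\theta_i\ge\theta$ and $K=4^{i+1}$ satisfies $K^2\le n$. Let $c_n$ be uniform on $S_i$. Then (c) is clear. Since $K/n\to0$, the distance to the $K$th neighbor tends to zero in probability (Stone's Proposition 9), which gives (b).

Put $h(x,t)=E(f(X_1)\mid X=x,U_1=t)$. The expectation in (a) is $E\int_0^1h(X,t)b(t)\,dt$, where $b$ is the average over $k\in S_i$ of the densities of $U_{(k)}$. By Proposition 1 and (3), $b(t)\le C\theta^{-1}Le^{-Lt}$, where $L=\kappa n'/K\to\infty$. Let $n_1=\lfloor L/2\rfloor$. Treating $t\le\frac12$ and $t>\frac12$ separately shows that, for $L\ge2$,
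$$Le^{-Lt}\le4n_1(1-t)^{n_1-1}+1 .$$
The constant term contributes $Ef(X)$. The function $n_1(1-t)^{n_1-1}$ is the density of $U_{(1)}$ in a sample of size $n_1$, so it contributes the expected value of $f$ at the nearest neighbor in such a sample. By Stone's Proposition 11 this is at most $Ef(X)$ times a constant depending only on $d$. The finitely many remaining $n$ cause no difficulty. $\square$

**7. Proof of Theorem 2.** The problem is first reduced to one about finite sets of points.

PROPOSITION 2. *If the voting rule is consistent in Bayes risk for all distributions, then $\max_kc_{nk}\to0$, and $\sum_{k>\alpha n}c_{nk}\to0$ for every $\alpha\in(0,1)$.*

PROOF. Suppose that $\max_kc_{nk}\ge a>0$ infinitely often. Let $X$ be uniform on a line segment, and let $Y$ be independent of $X$ with $P(Y=1)=\frac12-\frac a8$. The most heavily weighted response is 1 with probability at least $\frac38$. Independently, the weighted sum of the others, which lies in $[0,1]$, is at least its mean minus $a/4$ with probability at least $a/4$. When both events occur the vote exceeds $\frac12$, which is the wrong decision. This proves the first assertion, and hence the conditional variance of the vote given the covariates tends to zero.

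Suppose next that $\sum_{k>\alpha n}c_{nk}\ge a$ infinitely often. On a coordinate axis, spread mass $\alpha/2$ uniformly over $[0,1]$ and the rest over $[3,4]$. Let $P(Y=1\mid X)$ be $\frac12-\frac a4$ on the first interval and 1 on the second. Given $X\in[0,1]$, the conditional mean of the vote is at least $\frac12+\frac a4$ with probability tending to one along those $n$. This is again a contradiction. $\square$

A finite set $F\subset\mathbb R^d$ is *generic* if none of its points is equidistant from two others. For $x\in F$, let $x=x^{(1)},x^{(2)},\dots$ list $F$ by distance from $x$. The constructions below rely only on strict inequalities between distances. The sets they produce will therefore be perturbed slightly to make them generic, without further comment.

Let $G$ and $F$ be generic, with $\#F=N\ge2$. Perturb $F$ so that $y\mapsto(z'-z)\cdot y$ is one-to-one on $F$ for all distinct $z,z'\in G$. Observe that
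$$\|(z'+\lambda y)-(z+\lambda x)\|^2=\|z'-z\|^2+2\lambda(z'-z)\cdot(y-x)+O(\lambda^2).$$
So for small $\lambda>0$ the set $G+\lambda F$ is generic, and:

(A) the first $N$ neighbors of $z+\lambda x$ are $z+\lambda x^{(1)},\dots,z+\lambda x^{(N)}$;

(B) the list of its remaining neighbors depends only on $z$.

Iterate this, starting from $G_0=\{0\}$, to get $G_l=G_{l-1}+\lambda_lF_l$, and put $n_l=\#G_l$. Let $X=\sum_l\lambda_l\zeta_l$, with the $\zeta_l$ independent and uniform on $F_l$. If the $\lambda_l$ decrease fast enough, then for each $l$ the support of $X$ splits into $n_l$ small *cells* of probability $1/n_l$, one at each point of $G_l$. They are so small that, seen from the cell of $x$, all of the cell of $x^{(\rho)}$ is nearer than all of the cell of $x^{(\rho+1)}$. Consequently:

(C) if $n=n_l$ and $X$ is in the cell of $x\in G_l$, then the $k$th neighbor of $X$ is in the cell of $x^{(\rho_{nk})}$, where $(\rho_{nk})_k$ is independent of $X$ and distributed as $(\lceil nU_{(k)}\rceil)_k$.

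Let $S^+$ be the set of integers that lie in $(k,k+\frac12k^{1/2}]$ for some $k\in S$. Say that $S$ can be *trapped in* $\mathbb R^d$ if there is a $\gamma>0$ with the following property. For every $\varepsilon>0$ there is a $K$ such that, for infinitely many $N$, some random pair $A\subset F\subset\mathbb R^d$ with finitely many possible values has $F$ generic, $\#F=N$, $\#A\le\varepsilon N$, and
$$P(x^{(\rho)}\in A)\ge\gamma\qquad\text{for all }\rho\in S^+\cap(K,N]. \tag{4}$$
Here $x$ is drawn uniformly from $F$.

PROPOSITION 3. *If $S$ can be trapped in $\mathbb R^d$, it is not adequate in dimension $d$.*

PROOF. Suppose that $S$ carries weights with a universally consistent voting rule. Draw $I_n$ from $c_n$, independently of all else, and put $\rho_n=\lceil nU_{(I_n)}\rceil$. By Proposition 2, $I_n\to\infty$ and $I_n/n\to0$ in probability. Hence $(\rho_n-I_n)/I_n^{1/2}$ is asymptotically standard normal, and $\liminf P(\rho_n\in S^+)>\frac16$. Put $a=\gamma/6$.

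Given $G_{l-1}$, take $\varepsilon=2^{-l}a/4$ and the corresponding $K$. Take $N$ so large that $P(\rho_n\in S^+\cap(K,N])\ge\frac16$ for $n=n_{l-1}N$. By (4), some value $(F_l,A_l)$ of the random pair satisfies $P(\rho_n\le N,\ x^{(\rho_n)}\in A_l)\ge a$. Use $F_l$ to form $G_l$.

Let $B$ be the union, over all $l$, of the cells of the points of $G_{l-1}+\lambda_lA_l$. Then $\mu(B)\le a/4$. By (A) and (C), the weight $Z_n=\sum_jW_{nj}(X)I_B(X_j)$ has mean at least $a$ when $n=n_l$. Since $Z_n\le1$,
$$P(Z_n\ge a/2,\ X\notin B)\ge a/4 .$$
Let $P(Y=1\mid X)$ be 1 on $B$ and $\frac12-\frac a8$ elsewhere. On the displayed event the vote has conditional mean at least $\frac12+\frac a8$, and its conditional variance tends to zero. The excess risk along $\{n_l\}$ thus has lower limit at least $a^2/16$, a contradiction. $\square$

The next proposition produces planar sets whose neighbor lists can be read off from one coordinate. Let $e_1,e_2$ be the coordinate vectors.

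PROPOSITION 4. *Let $e(1),\dots,e(J)\in\{e_1,e_2\}$, and let $h$ map $\{0,1\}^J\times\{1,\dots,t_0\}$ into $[0,1]$ and be one-to-one in its last argument. Place $(\xi,u)$ at*
$$h(\xi,u)e_1+\sum_j\xi_jR_je(j).$$
*If $R_1,R_2,\dots$ increase fast enough, the following holds for each point $x$ and each $j$. With $t=2^{j-1}t_0$, the points whose digits differ from those of $x$ at place $j$ and at no later place have ranks $t+1,\dots,2t$. Among them, a smaller coordinate along $e(j)$ means a smaller distance from $x$ if $\xi_j(x)=0$, and a larger distance if $\xi_j(x)=1$.*

PROOF. Let $\tilde y$ be the position of $y$ with the terms in $R_j,\dots,R_J$ omitted. The points in question satisfy
$$\|y-x\|^2=R_j^2\pm2R_j(\tilde y-\tilde x)\cdot e(j)+\|\tilde y-\tilde x\|^2 ,$$
with the plus sign when $\xi_j(x)=0$. The $t$ points that agree with $x$ in digits $j,\dots,J$ lie at distance $\|\tilde y-\tilde x\|$. It suffices to choose $R_1,R_2,\dots$ successively, each large enough. $\square$

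A *shuffle* of two words is an interleaving that preserves the order within each. Let $q=2a+1\ge3$. A *segment* is a word of length $q$ in the letters 0 and 1 with exactly one 1. Put $\pi=0^a10^a$. A concatenation of segments is *tidy* if it begins and ends with $\pi$, and any two segments other than $\pi$ are separated by at least two copies of $\pi$.

PROPOSITION 5. (i) *If $w$ is tidy and has $R$ segments, then $\pi^{2R}$ is a shuffle of two copies of $w$.* (ii) *Every tidy word with $2R$ segments is a shuffle of two copies of $\pi^R$.*

PROOF. Let $u=0^b10^{2a-b}$ with $b\ge a$. Then $\pi\pi$ is a shuffle of $\pi$ and $u$: take $0^a10^{2a-b}$ from $\pi$, then $0^b1$ from $u$, then the remaining zeros. Also $u\pi$ is a shuffle of two copies of $\pi$: take $0^{b-a}$ from the second copy, then all of the first, then the rest of the second. By reversal, if $b\le a$, then $\pi\pi$ is again a shuffle of $\pi$ and $u$, and $\pi u$ is a shuffle of two copies of $\pi$.

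A tidy word is a concatenation of words $\pi$ and $\pi u\pi$. Two copies of $\pi u\pi$ can be shuffled into $\pi^6$ as follows. Take the initial $\pi$ of the first copy. Shuffle its $u$ with the initial $\pi$ of the second copy. Shuffle its final $\pi$ with the $u$ of the second copy. Append the remaining $\pi$. This proves (i).

For (ii), the word is a concatenation of pairs $u\pi$ or $\pi u$, each a shuffle of two copies of $\pi$, and of an even number of single $\pi$'s. Take half of the single ones from each copy. $\square$

PROOF OF THEOREM 2. By Proposition 3, it suffices to trap $S$ in $\mathbb R^2$.

An *array* is a list of columns, each a linearly ordered finite set of marked and unmarked elements. A column *reads $w$ with letter length $\ell$* if it arises from $w$ by replacing each 1 by $\ell$ marked elements and each 0 by $\ell$ unmarked ones. An array can be doubled in two ways.

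- A *horizontal* doubling lists the columns of one copy and then those of a second copy.
- A *vertical* doubling takes two copies and merges each column with its twin by a shuffle, which may vary from column to column.

Fix an odd $q\ge3/\varepsilon$, $q\ge3$. Draw $s$ uniformly from $\{0,\dots,5\}$ and, independently, a random parity. Start with a single column reading $\pi^q$ with letter length $\ell_0=2^s\cdot36q^2$. Then perform cycles $i=0,1,\dots$ of six doublings each. At the start of cycle $i$, every column will read $\pi^R$ with $R=4^iq$ and letter length $\ell=8^i\ell_0$. The cycle is as follows.

1. Double vertically, so that each column reads a tidy word with $2R$ segments, to be specified below. This is possible by Proposition 5(ii). The array now has $t=72q^42^{s+6i}$ elements.
2. Double horizontally.
3. Double vertically, so that each column reads $\pi^{4R}$. This is possible by Proposition 5(i).
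4. Double vertically three more times, each time putting every letter next to its twin. The letter length becomes $8\ell$.

Stop, in mid-cycle if need be, when the size reaches $N$. Here $N$ is any large number of the form $72q^4$ times a power of two. Note that $3(2t)^{1/2}\le\ell\le24t^{1/2}$ in every cycle.

To specify step 1, number the positions of the resulting array $t+1,\dots,2t$, column after column, and number its letters consecutively. Call a letter *wanted* if its number has the chosen parity and one of its positions lies in $S^+\cap(K,\infty)$.

An occupied $m$ contributes to $S^+$ only integers in $(m^2,m^2+3m]$. If this interval meets $(t,2t]$, then $m>t^{1/2}/2$ and $3m\le\ell$. The interval then meets at most two letters, and they are consecutive, so it accounts for at most one wanted letter. The intervals belonging to occupied $m<m'$ are at least $(2(m'-m)-3)m$ apart, while a segment takes up at most $24qt^{1/2}$ positions. By the hypothesis of the theorem, $K\ge72q^4$ can thus be chosen, independently of $N$, so that the segments containing distinct wanted letters are always at least three apart.

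In each segment that contains a wanted letter and is not first or last in its column, put the 1 at that letter. Let all other segments be $\pi$. The resulting words are tidy, as required.

Each element of the final array is labeled by its position $u$ in the initial column and by digits $\xi_j$ recording which copy it came from at the $j$th doubling. Choose $h$ one-to-one and increasing along each final column. Apply Proposition 4, with $e(j)=e_1$ for horizontal doublings and $e(j)=e_2$ for vertical ones, and call the resulting set $F$.

Every column of every copy of an intermediate array lies in a final column, with its order preserved. Hence the first coordinate orders each such copy column after column, and each column in its own order. It follows that a point in the first copy at step 2 sees the second copy at ranks $t+1,\dots,2t$, in exactly the order of the numbering above.

Let $A$ consist of the marked elements, together with all copies of elements that lie in the first or last segment of a column just after step 1 of some cycle. Then
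$$\frac{\#A}N\le\frac1q+\sum_{i\ge0}\frac1{4^iq}\le\varepsilon .$$
Finally, let $\rho\in S^+\cap(K,N]$. For exactly one value of $s$, $\rho$ belongs to the range $(t,2t]$ of some cycle, and then $2t\le N$. For one of the two parities, its letter is wanted. In that case $x^{(\rho)}\in A$ for the half of the points $x$ that belong to a first copy at step 2 of that cycle. Thus (4) holds with $\gamma=1/24$. $\square$

**8. Proof of Theorem 3.** For each $l$, pick an $i\in[2^l,2^{l+1})$ that maximizes $\theta_i$. Retain those $l$ in a residue class modulo 3 for which the series (1) still diverges. Any two retained indices $i<j$ satisfy $j\ge4i$.

Cut the retained indices into consecutive finite groups, on each of which $1\le\sum\theta_i\le2$. For large $n$, let $\mathcal I$ be the last group for which $K=4^{1+\max\mathcal I}$ satisfies $K^2\le n$. Put
$$c_{nk}=2^{-i}\Big/\sum_{j\in\mathcal I}\theta_j\qquad\text{for }k\in S_i,\ i\in\mathcal I,$$
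and $c_{nk}=0$ otherwise. Then $\max_kc_{nk}\to0$ and $K/n\to0$.

Write $n'=n-K$, $X=Q(V)$ and $X_j=Q(V_j)$, where $Q$ is nondecreasing and $V,V_1,\dots,V_n$ are independent and uniform on $(0,n')$. Let the responses depend on these variables only through the covariates.

It is convenient to realize the tie-breakers in (2) as $\tau_j=\tau(V,V_j)$. Here $\tau(u,v)$ is the relative position of $v$ in the interval
$$\{v':Q(v')=Q(v),\ v'\text{ on the same side of }u\text{ as }v\},$$
measured from the end nearer to $u$. It is taken to be 0 if the interval is a single point. Given $V$ and the sample, the $\tau_j$ belonging to atoms of $\mu$ are independent and uniform. Almost surely the others play no role in (2). So the statements following (2) remain valid, with conditioning on $V$ in place of $X$.

Now $n'U_j=p(V,V_j)$, where $p(u,\cdot)$ preserves Lebesgue measure on $(0,n')$ and is nondecreasing as $v$ moves away from $u$ on either side. In particular $p(u,v)\ge|u-v|$. Define $H_i(u,v)=g_i(p(u,v))$ on $(0,n')^2$, and set $H_i=0$ elsewhere. By (3),
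$$\int H_i(u,v)\,dv\le C\theta_i,\qquad H_i(u,v)\le\Phi_i(u-v), \tag{5}$$
and $H_i(u,\cdot)$ has total variation at most $C2^{-i}$. Let $T_i$ be the operator on $L^2(0,n')$ with kernel $H_i$, and let $T=\sum_{i\in\mathcal I}T_i$.

PROPOSITION 6. $\|T\|\le C$.

PROOF. By (5) and Schur's test, $\|T_i\|^2\le C\theta_i$. For $i<j$ in $\mathcal I$, the kernel of $T_jT_i^*$ satisfies
$$\int H_j(u,v)H_i(u',v)\,dv\le C\theta_iH_j(u,u')+R_{ij}(u,u'),$$
where
$$R_{ij}(u,u')=\int|H_j(u,u'+y)-H_j(u,u')|\,\Phi_i(y)\,dy .$$
By (5), $\int R_{ij}\,du\le C$. By the bound on the variation,
$$\int R_{ij}\,du'\le C2^{-j}\int|y|\Phi_i(y)\,dy\le C4^i2^{-j}\le C2^{-j/2}.$$
So $R_{ij}$ is the kernel of an operator of norm at most $C2^{-j/4}$, and the sum of these norms over all pairs $i<j$ is bounded. All the kernels are nonnegative and $\sum_{\mathcal I}\theta_i\le2$. Therefore
$$\|T\|^2=\|TT^*\|\le\sum_i\|T_i\|^2+2\Big\|\sum_{i<j}T_jT_i^*\Big\|\le C+C\|T\|.$$
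Since $\|T\|$ is finite, the result follows. $\square$

PROOF OF THEOREM 3. Put $Z_i=2^{-i}\sum_{k\in S_i}|Y_{(k)}|$ and $f_r(v)=E(|Y|^r\mid V=v)$. By Schwarz's inequality, $Z_i^2\le\theta_i2^{-i}\sum_{k\in S_i}Y_{(k)}^2$. Proposition 1 and the conditional independence of the $Y_{(k)}$ give
$$E(Z_i^2\mid V)\le C\theta_i\,T_if_2(V),\qquad E(Z_iZ_j\mid V)\le C\,T_if_1(V)\,T_jf_1(V)\quad(i\ne j).$$
By Jensen's inequality, (5) and Proposition 6,
$$E\,\hat E_n(Y\mid X)^2\le E\Big(\sum_{i\in\mathcal I}Z_i\Big)^2\le C(1+\|T\|^2)EY^2\le C\,EY^2. \tag{6}$$

Let $Y^{(M)}$ be $Y$ truncated at $\pm M$, and let $\phi$ be continuous with compact support. Variables of the form
$$Y'=Y^{(M)}-E(Y^{(M)}\mid X)+\phi(X)$$
approximate $Y$ arbitrarily well in $L^2$. By (6), it suffices to prove consistency for $Y'$. The conditional variance of $\hat E_n(Y'\mid X)$ given the covariates is at most $M^2\max_kc_{nk}$, which tends to zero. Its conditional mean $\sum_jW_{nj}(X)\phi(X_j)$ is bounded, and it tends to $\phi(X)$ in probability because $K/n\to0$. $\square$

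**9. Proof of Theorem 4.** Suppose first that $\sum\theta_i<\infty$. Then $\sum_{\rho\in S^+}1/\rho<\infty$. Apply Proposition 4 with $t_0=1$, $h=0$ and every $e(j)=e_1$, to obtain a set $F$ of $N=2^J$ points on a line. For $2^{j-1}<\rho\le2^j$, the point $x^{(\rho)}$ depends only on the digits $\xi_j,\dots,\xi_J$ of $x$. It therefore takes at most $2N/\rho$ values. Let $A$ consist of these values for all $\rho\in S^+\cap(K,N]$, with $K$ large. This traps $S$ on the line with $\gamma=1$, and Proposition 3 applies.

For dyadic sets, sufficiency follows from Theorem 3. It remains to trap a dyadic set on the line when $\sum1/q_l<\infty$. The idea is to let a tight cluster look out on two configurations that are nearly mirror images of each other, so that it sees them interleaved.

*One stage.* Fix a large $l$, and put $q=q_l$ and $J=2^{l-1}$. Let $a\in\{2J,3J\}$, $s\in\{1,2\}$ and $s'\in\{0,1\}$. The number $M=2^{s+a-J}/q$ is an even integer. A *site* is a pair $(\xi,z)$ with
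$$\xi_0,\dots,\xi_{J-1}\in\{1,2,3,4\},\qquad z_0,\dots,z_{J-2}\in\{0,1\},\qquad z_{J-1}\in\{1,\dots,M\}.$$
It is *marked* if $s'+z_{J-1}+\#\{j:\xi_j=4\}$ is even. A marked site will hold $2^a$ points, and an unmarked one $(q-1)2^a$ points. The sites with a given $\xi$ then hold $2^s4^{a-1}$ points, of which a fraction $1/q$ are marked.

Let $h$ map the sites into $(0,1)$ and be strictly increasing for the lexicographic order of
$$(z_{J-1},\xi_{J-1},z_{J-2},\xi_{J-2},\dots,z_0,\xi_0).$$
Put $\phi_{j1}(y)=(1-y)/4$ and $\phi_{j4}(y)=(3+y)/4$. Let $\phi_{j2}$ and $\phi_{j3}$ be affine maps of $[0,1]$ onto disjoint intervals lying within $\lambda_j$ of $\frac12$. Place the site at
$$\phi_{J-1,\xi_{J-1}}\circ\dots\circ\phi_{0,\xi_0}(h(\xi,z)).$$

Fix $j$, and let $x$ be a site with $\xi_j\in\{2,3\}$. Undo the maps of index above $j$ that belong to $x$. The sites sharing $\xi_{j+1},\dots,\xi_{J-1}$ with $x$ are then exactly those lying in $(0,1)$. Among these, a site with $\xi_j\in\{1,4\}$ is at distance $(1+y)/4$ from $\frac12$, where
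$$y=\phi_{j-1,\xi_{j-1}}\circ\dots\circ\phi_{0,\xi_0}(h(\xi,z)).$$
The values $y$ are distinct, lie in $(0,1)$, and do not depend on $\lambda_j$. Choose $\lambda_0,\lambda_1,\dots$ successively, each small enough. Then $x$ sees first the sites in $(0,1)$ with $\xi_j\in\{2,3\}$, next those with $\xi_j\in\{1,4\}$ in increasing order of $y$, and then all the others.

With $i=a+j$ and $t=2^{s-1}4^i$, the points of the second class have ranks $t+1,\dots,2t$. Ordering by $y$ keeps together the sites with the same $\xi_0,\dots,\xi_{j-1}$, and arranges them monotonically in $h$. So the second class falls into consecutive groups, one for each value of $(\xi_0,\dots,\xi_{j-1},z_j,\dots,z_{J-1})$.

Each group consists of two consecutive halves of $2^j$ sites, one with $\xi_j=1$ and one with $\xi_j=4$. One half is entirely marked and holds $2^i$ points, and the other is entirely unmarked. The whole group holds $q2^i$ points. Changing $s'$ interchanges the marks and leaves the order of the sites alone.

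Both $t$ and every $k\in S\cap[t,2t)$ are multiples of $q2^i$, so a group begins at rank $k+1$. Hence, for one of the two values of $s'$, all the points of ranks $k+1,\dots,k+2^i$ are marked. That value depends on $x$ only through $\xi$.

*Assembling the stages.* Choose $l_0$ large, with $\sum_{l\ge l_0}1/q_l\le\varepsilon$, and let $l_1>l_0$. Put $K=4^{2^{l_0}}$ and $N=4^{2^{l_1+1}}$. Draw a parity, the ratio $a/J$, and the numbers $s$ and $s'$, independently and uniformly. Use these for all stages $l\in[l_0,l_1]$ of the chosen parity.

The number of points in stage $l$ is a power of two not exceeding $2^{2^{l+2}}$. It therefore divides the number of points to be held by each site of stage $l+2$. Fill each site of the first stage with a tight cluster of distinct points. Fill each site of every later stage with a tight cluster of tiny, well separated copies of the set already built. Let $F$ consist of well separated copies of the last set, with $N$ points in all. At each step the clusters and copies can be taken so small that the rank statements above are preserved.

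Let $A$ consist of the points that are marked in at least one stage. Then $\#A\le\varepsilon N$. Each $\rho\in S^+\cap(K,N]$ lies in $(k,k+2^i]$ for some $k\in S\cap[4^i,4^{i+1})$ with $2^{l_0}\le i<2^{l_1+1}$. With probability $\frac18$, the parity, $a/J$ and $s$ are such that $k\in[t,2t)$ for some $j$ in some stage. Half of the points then have $\xi_j\in\{2,3\}$, and $s'$ is favorable with probability $\frac12$. Thus (4) holds with $\gamma=1/32$. $\square$

**10. Proof of Theorem 5.** For large $K$, let $D_K$ be the set of integers within $2(k\log\log k)^{1/2}$ of some $k\in S$ with $k\ge K$.

Represent $U_{(k)}$ as $\Gamma_k/\Gamma_{n+1}$, where $\Gamma_k$ is a sum of $k$ independent standard exponential variables. Then
$$|\lceil nU_{(k)}\rceil-k|\le1+|\Gamma_k-k|+\Gamma_k\,|n/\Gamma_{n+1}-1| .$$
The law of the iterated logarithm applies to the middle term, and $n^{1/2}|n/\Gamma_{n+1}-1|$ is bounded in probability. So for all large $K$, uniformly in $n$,
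$$P(\rho_{nk}\in D_K\text{ for all }k\in S\cap[K,n])\ge\tfrac78. \tag{7}$$

Let $\rho\in D_K\cap(4^i,4^{i+1}]$, and let $q=q_l$, where $2^l\le i<2^{l+1}$. The element of $S$ nearest to $\rho$ lies in $[4^i,4^{i+1}]$, since both endpoints belong to $S$. Also $\log i\le Cq$. Therefore
$$\rho\text{ is within }Cq^{1/2}2^i\text{ of a multiple of }q2^i. \tag{8}$$
In particular, $D_K$ has density zero.

Apply Proposition 4 with $t_0=1$, $h=0$ and $2J$ digits, taking $e(j)=e_1$ for odd $j$ and $e(j)=e_2$ for even $j$. The result is a grid $F$ of $N=4^J$ points. Number its columns and its rows consecutively from $0$ to $2^J-1$.

From any point, the ranks in $(4^i,2\cdot4^i]$ pass through $2^i$ consecutive columns, with $2^i$ ranks to a column. The ranks in $(2\cdot4^i,4^{i+1}]$ pass through $2^i$ consecutive rows, with $2^{i+1}$ ranks to a row. In either case the number of the $b$th line encountered, $b\ge0$, is congruent to $b$ or to $-1-b$ modulo $2^i$.

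So if $\rho$ satisfies (8), the column number or the row number of $x^{(\rho)}$ is within $Cq^{1/2}$ of a multiple of $q/2$. The points with this property form a fraction at most $Cq^{-1/2}$ of $F$. This set of points depends on $i$ only through $q$, and $q$ runs through powers of two. Summing over $q$ gives
$$\#\{x^{(\rho)}:x\in F,\ \rho\in D_K,\ \rho\le N\}\le\varepsilon(K)N,$$
where $\varepsilon(K)$ does not depend on $N$ and tends to zero as $K\to\infty$.

Construct the distribution of $X$ as in Section 7, using grids $F_1,F_2,\dots$ of this kind. Fix a large $K_0$. Since $D_{K_0}$ has density zero, $F_l$ can be taken so large that
$$n_{l-1}\,\#(D_{K_0}\cap[1,n_l])\le n_l/l .$$
For $K\ge K_0$, let $B_{l,K}$ be the union of the cells of the points $x^{(\rho)}$ with $x\in G_l$, $\rho\in D_K$ and $\rho\le n_l$. Apply (A) to the ranks up to $\#F_l$ and (B) to the rest. This gives
$$\mu(B_{l,K})\le\varepsilon(K)+1/l .$$

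Now let $\{\hat\delta_n\}$ be rules based on $S$. Write $P_0$ for probabilities computed when $P(Y=1\mid X)\equiv\frac34$. If the rules are not consistent in that case, there is nothing to prove. Otherwise $P_0(\hat\delta_n=0)\to0$. For $r\ge1$, choose first $K_r$ and then $l_r>l_{r-1}$ so that (7) holds with $K=K_r$, and
$$\mu(B_{l_r,K_r})\le2^{-r-2},\qquad 3^{K_r}P_0(\hat\delta_n=0)\le\tfrac18\quad\text{for }n=n_{l_r}.$$
Put $B=\bigcup_rB_{l_r,K_r}$, so that $\mu(B)\le\frac14$. Let $P(Y=1\mid X)$ be $\frac34$ on $B$ and $\frac14$ elsewhere.

Take $n=n_{l_r}$. By (C) and (7), with probability at least $\frac78$ every neighbor whose rank is in $S\cap[K_r,n]$ lies in $B$. Given covariates for which this happens, fewer than $K_r$ of the responses available to the rule have a distribution different from that under $P_0$. The likelihood ratio of the available responses is therefore at most $3^{K_r}$. It follows that
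$$P(\hat\delta_n=0)\le\tfrac18+\tfrac18,\qquad\text{and so}\qquad P(\hat\delta_n=1,\ X\notin B)\ge\tfrac12 .$$
The error probability thus exceeds the minimum Bayes risk by at least $\frac14$ for infinitely many $n$. This completes the proof of Theorem 5. $\square$
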